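\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Alt}{\mathfrak{A}_n}
\newcommand{\Sym}{\mathfrak{S}_n}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cid}{\stackrel{\mathrm{d}}{\rightarrow}}
\newcommand{\cip}{\stackrel{\P}{\rightarrow}}
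\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Pairwise statistics under independence]{Sums, extremes and histograms of pairwise statistics under independence: approximation by independent arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $n$ observations of a random vector with $p$ independent components of arbitrary distribution. To each pair of components attach any statistic that ignores the order of the observations, for instance the sample covariance. Condition on the sample of each component up to even permutations. We prove that, for statistics of modulus at most one, the expectation of the product over all pairs is within $2/\sqrt{n-1}$ of the product of the expectations, for all $n\ge6$ and all $p$. The rate is optimal. As a consequence, a sum with negligible terms is asymptotically independent of a point process of conditionally rare values with a Poisson limit, without moment or growth conditions. For randomized $p$-values based on even permutations, every histogram with $K$ cells is within $CK\log p\,(n^{-1/2}\log n+p^{-1/8})$ of the multinomial law in total variation. If $p\to\infty$ and $\log p=o(n^{1/14})$, all order statistics of these $p$-values can be coupled with those of an iid uniform sample, and higher criticism has its classical limit. When all permutations are used, the bounds contain an explicit parity term, and the coupling still holds for Spearman's rho and Kendall's tau with continuous data.
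\end{abstract}
\maketitle

\section{Introduction}

A test of independence for a high-dimensional random vector is usually built in two steps. First a measure of dependence is computed for each of the $M=p(p-1)/2$ pairs of components. Then these numbers are condensed into one. Sums respond to many weak dependencies \cite{Schott,LD}, maxima respond to a few strong ones \cite{Jiang,HCL,DHS}, and higher criticism \cite{DJ} is designed for the cases in between. To calibrate or combine such tests one has to understand the null distribution of the whole array.

Let $\bS=(S_{ij})$ be the sample covariance matrix of $n$ observations with iid standardized components. Heiny and Kleemann \cite{HK} proved that $\tr(\bS^2)$ and the point process of the largest off-diagonal entries, suitably normalized, converge jointly to a normal variable and an independent Poisson process. They assume $p\to\infty$, $p=O(n^{(r-2)/4})$ and a finite moment of order larger than some $r\ge4$. This is the behavior of independent summands \cite{CT}, although the $M$ entries are functions of only $np$ numbers. The same behavior has been found, case by case, for many other statistics.

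Our aim is to give a reason for it that involves neither the distribution of the data nor the form of the statistic. The reason is that the alternating group on $n\ge6$ letters has no nontrivial representation of dimension below $n-1$. Suppose that the components are independent, and let $\cG$ record the sample of each component up to even permutations. Let $F_{ij}$ be any function of the samples of components $i$ and $j$ that ignores the order of the observations and satisfies $|F_{ij}|\le1$. We show that
\begin{equation}\label{eq:intro}
\Big|\E\Big[\prod_{i<j}F_{ij}\,\Big|\,\cG\Big]-\prod_{i<j}\E[F_{ij}\,|\,\cG]\Big|\le\frac{2}{\sqrt{n-1}}\,,\qquad n\ge6,\ p\ge2.
\end{equation}
The right-hand side does not depend on $p$. Characteristic functions of sums, distribution functions of maxima and Laplace functionals of point processes are all expectations of such products. Their joint limit theory therefore reduces to that of conditionally independent arrays.

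Statistics that use all scales at once are not covered by \eqref{eq:intro}. For them we prove a second theorem, in total variation. It says that the histogram of the $M$ randomized $p$-values obtained from even permutations is asymptotically multinomial, for any partition into $K$ cells with $K\log p=o(\min\{\sqrt n/\log n,\,p^{1/8}\})$. The cells may have any size, so Gaussian and Poisson fluctuations are treated together. Table~\ref{tab} places the results in context.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.6cm}|p{5.2cm}|p{6.1cm}|}
\hline
 & Earlier results & Here, for arbitrary marginals and statistics\\
\hline
Maximum & particular statistics \cite{Jiang,HMY,HCL,DHS}; spherical data \cite{CJ,Hansen} & smallest $p$-value: finite-sample bound for all $p$, Thm.~\ref{thm:pval}(a)\\
\hline
Sum and extremes jointly & particular statistics, under growth conditions \cite{LX,HXWP,FJLX,HK,WLFM} & no growth condition, Thms.~\ref{thm:ind} and~\ref{thm:pval}(b)\\
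\hline
All values & weak convergence of the empirical process for spherical data \cite{JP} & histograms in total variation, Thm.~\ref{thm:tv}; order statistics for $\log p=o(n^{1/14})$, Cor.~\ref{cor:order}\\
\hline
\end{tabular}
\medskip
\caption{Null theory for arrays of pairwise statistics.}\label{tab}
\end{table}

\subsection{Related literature on pairwise statistics and quasirandom groups}
The asymptotic independence of sum and maximum for iid variables goes back to Chow and Teugels \cite{CT}. For sample covariances and correlations it was established in \cite{LX,HXWP,FJLX}, for rank correlations in \cite{LX,WLFM}, and at the level of point processes in \cite{HK}, which is our starting point. The typical proof combines moderate deviations with high moment bounds for the summands that share an index with finitely many exceedances. Shi \cite{Shi} has formulated this strategy as a general principle, whose hypotheses are checked separately in each model. Tests between the sum and the maximum are studied in \cite{ZM}.

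For independent uniform points on a high-dimensional sphere, which correspond to correlations of Gaussian data, more is known. Cai and Jiang \cite{CJ} determined the law of the maximum also in exponential and super-exponential dimension. Hansen \cite{Hansen} gave total variation bounds for counts of extreme correlations. Jiang and Pham \cite{JP} showed that the empirical process of all inner products converges to a Brownian bridge whenever $n,p\to\infty$. These are the closest precedents for our results, and all of them use rotational invariance of the data. We use only permutation invariance.

That large representations force small eigenvalues is the multiplicity argument of Sarnak and Xue \cite{SX}. It underlies the theory of quasirandom groups of Gowers \cite{Gowers}; see also \cite{BNP}. Our Lemma~\ref{lem:spec} is a form of this argument, and the quantity it controls is the one in Hall's central limit theorem for degenerate $U$-statistics \cite{Hall}. The usual counting lemma gives \eqref{eq:intro} with an error of order $n^{-1/2}$ for each pair. We are not aware of an earlier bound that is uniform in $p$. Further tools are credited in Section~\ref{sec:challenges}.

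\subsection{Structure of this paper}
Section~\ref{sec:main} states the results. The two central ones are the product inequality (Theorem~\ref{thm:prod}) and the approximation in total variation (Theorem~\ref{thm:tv}). Section~\ref{sec:challenges} explains the ideas, and Section~\ref{sec:test} draws consequences for testing. The proofs are in Section~\ref{sec:proofs}. They use four lemmas collected in Section~\ref{sec:aux}.

\subsection{Notation}
We write $\Sym$ and $\Alt$ for the symmetric and the alternating group, $\tau$ for the transposition $(1\,2)$, and $\varepsilon_x$ for the unit mass at $x$. The symbols $\cid$ and $\cip$ stand for convergence in distribution and in probability as $n\to\infty$, with $p=p_n$, and $\dtv$ is the total variation distance. Point processes carry the vague topology, and $N(f)=\int f\,dN$. The letters $C,c$ denote positive constants that may change between occurrences.

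\section{Main results}\label{sec:main}

Throughout, $n\ge6$, $p\ge2$ and $M=p(p-1)/2$. The observations of the $i$th component form the row $\x_i=(X_{i1},\dots,X_{in})$. Our standing assumption is that
\begin{equation}\label{eq:model}
\text{the rows $\x_1,\dots,\x_p$ are independent and each row is exchangeable.}
\end{equation}
This holds for an iid sample from a vector with independent components. The laws of the rows may depend on $i$ and $n$. The $X_{it}$ may take values in any measurable space, so a component can itself be a block of dependent variables.

For $\sigma\in\Sym$ put $\x_i\sigma=(X_{i\sigma(1)},\dots,X_{i\sigma(n)})$. Let $U_{ij}$ be iid uniform variables on $(0,1)$, independent of the data. A \emph{pair statistic} is a random element $T_{ij}=t_{ij}(\x_i,\x_j,U_{ij})$, $i<j$, where the measurable function $t_{ij}$ is unchanged if the same permutation is applied to its first two arguments. It may depend on $n$ and $p$. We set
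\[
T_{ij}(\sigma)=t_{ij}(\x_i,\x_j\sigma,U_{ij}).
\]
Let $\G$ be either $\Alt$ or $\Sym$. Let $\cG$ be the $\sigma$-field of those events determined by the data that are invariant when each row is permuted by its own element of $\G$. In both cases every function of the $p$ marginal empirical distributions is $\cG$-measurable. We write $\E_*$ and $\P_*$ for integration over a uniform $\sigma\in\G$ and over $U_{ij}$, with the data held fixed.

\subsection{A product inequality that is uniform in the dimension}
For an integrable complex pair statistic $F_{ij}$ define
\[
m_{ij}=\E[F_{ij}\,|\,\cG]=\E_*[F_{ij}(\sigma)],\qquad
s(F_{ij})=\big|\E_*[(F_{ij}(\sigma)-m_{ij})\sgn\sigma]\big|^2 .
\]
The parity term $s(F_{ij})$ vanishes if $\G=\Alt$.

\begin{theorem}\label{thm:prod}
Assume \eqref{eq:model}, let $F_{ij}$ be complex pair statistics with $|F_{ij}|\le1$, and put $m=\prod_{i<j}m_{ij}$. Then, almost surely,
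\begin{equation}\label{eq:prod}
\Big|\E\Big[\prod_{i<j}F_{ij}\,\Big|\,\cG\Big]-m\Big|\le\frac{2\,(1-|m|)}{\sqrt{n-1}}+\sum_{i<j}s(F_{ij}).
\end{equation}
For $\G=\Alt$ the last sum is zero.
\end{theorem}

\begin{remark}\label{rem:sharp}
Let the data be iid and continuous.

(a) The rate is optimal. Let $F_{ij}$ indicate that rows $i$ and $j$ attain their maxima at different positions. This is the birthday problem. The two terms on the left of \eqref{eq:prod} are $\prod_{j<p}(1-j/n)$ and $(1-1/n)^M$. For $p=\lfloor\sqrt n\rfloor$ they differ by $(1+o(1))\e^{-1/2}/(6\sqrt n)$.

(b) For $\G=\Sym$ some parity term is needed. Let $F_{ij}$ be $1$ or $-1$ according to whether rows $i$ and $j$ have an even or odd number of discordant pairs. Then $m_{ij}=0$, but $F_{12}F_{13}F_{23}=1$.
\end{remark}

In the next two results $Y_{ij}$ are real pair statistics, $T_{ij}$ are pair statistics with values in a fixed locally compact Polish space, and $W_n$ is a real function of the marginal empirical distributions. Put
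\begin{equation}\label{eq:ZN}
Z_n=W_n+\sum_{i<j}Y_{ij},\qquad N_n=\sum_{i<j}\varepsilon_{T_{ij}}.
\end{equation}
This includes $\tr(\bS^2)$ and the point process of the $S_{ij}$, under any deterministic normalization. Recall that $(Z_n,N_n)\cid(Z,N)$ if and only if
\begin{equation}\label{eq:FL}
\E[\e^{\ii tZ_n-N_n(f)}]\to\E[\e^{\ii tZ-N(f)}]
\end{equation}
for all $t\in\R$ and all continuous $f\ge0$ with compact support. Indeed, \eqref{eq:FL} gives convergence of both marginals \cite[Chapter~4]{Kallenberg}, hence tightness, and it identifies every subsequential limit.

\begin{corollary}\label{cor:transfer}
Assume \eqref{eq:model}. Let $(Z_n^*,N_n^*)$ be defined by \eqref{eq:ZN} with $Y_{ij}(\sigma_{ij})$ and $T_{ij}(\sigma_{ij})$, where the $\sigma_{ij}$ are iid uniform on $\Alt$ and independent of everything else. For any sequence $p_n$, the pair $(Z_n,N_n)$ converges in distribution if and only if $(Z_n^*,N_n^*)$ does, and the limits agree.
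\end{corollary}

\begin{proof}
Given the data, the reshuffled statistics of different pairs are independent. Apply Theorem~\ref{thm:prod} with $\G=\Alt$ to $F_{ij}=\exp(\ii tY_{ij}-f(T_{ij}))$, multiply by $\e^{\ii tW_n}$ and take expectations. The two transforms differ by at most $2/\sqrt{n-1}$.
\end{proof}

\subsection{Joint limiting distribution of sums and point processes}
The following theorem derives a joint limit from the two marginal limits. It contains no parity condition.

\begin{theorem}\label{thm:ind}
Assume \eqref{eq:model}, let $p_n$ be arbitrary and define $Z_n,N_n$ by \eqref{eq:ZN}. Suppose that $Z_n\cid Z$ for some random variable $Z$, that $N_n\cid N$ for a Poisson process $N$, and that
\begin{equation}\label{eq:null}
\max_{i<j}|Y_{ij}|\cip0,\qquad \max_{i<j}\P_*(T_{ij}(\sigma)\in B)\cip0\quad\text{for every compact }B,
\end{equation}
for either choice of $\G$. Then $(Z_n,N_n)\cid(Z,N)$ with $Z$ and $N$ independent.
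\end{theorem}

\begin{example}\label{ex:HK}
Let the $X_{it}$ be iid with mean $0$, variance $1$ and finite fourth moment, let $S_{ij}=n^{-1}\sum_tX_{it}X_{jt}$, and let $p\to\infty$. By \cite[Theorem~2.2]{HK}, $Z_n=(\tr(\bS^2)-\mu_n)/\sigma_n$ is asymptotically standard normal for certain constants $\mu_n$ and $\sigma_n\ge2p/n$. Here $Y_{ij}=2S_{ij}^2/\sigma_n\le nS_{ij}^2/p$. The variables $n^2S_{12}^4$ are uniformly integrable, so $p^2\P(nS_{12}^2>\delta p)\to0$ for each $\delta>0$. This gives the first half of \eqref{eq:null}.

Let $T_{ij}=d_p(\sqrt nS_{ij}-d_p)$ with $d_p\to\infty$, and let $\bar X_i$ be the row means. For $\G=\Sym$ the variable $S_{ij}(\sigma)$ has $\P_*$-mean $\bar X_i\bar X_j$ and variance at most $S_{ii}S_{jj}/(n-1)$. By Chebyshev's inequality the second half of \eqref{eq:null} holds if
\[
\P\big(\max_iS_{ii}\le2,\ \max_i|\bar X_i|\le n^{-1/4}\big)\to1.
\]
This follows from the Marcinkiewicz--Zygmund inequality if $\E|X_{11}|^r<\infty$, $r\ge4$ and $p=o(n^{r/4})$. It follows from Bernstein's inequality if $X_{11}$ is sub-Gaussian and $\log p=o(\sqrt n)$. In these ranges, Poisson convergence of $N_n$ already implies asymptotic independence from $Z_n$. In particular, the main theorem of \cite{HK} is a consequence of its two marginal statements.
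\end{example}

Moment and growth conditions disappear altogether when each statistic is calibrated by its own permutation distribution. Let $T_{ij}$ be arbitrary real pair statistics that do not involve $U_{ij}$. Their \emph{randomized permutation $p$-values} are
\begin{equation}\label{eq:P}
P_{ij}=\P_*(T_{ij}(\sigma)>T_{ij})+U_{ij}\,\P_*(T_{ij}(\sigma)=T_{ij}).
\end{equation}
They are pair statistics, since $\G$ is normal in $\Sym$. Each is uniform on $(0,1)$ given $\cG$, so both choices of $\G$ give exact tests for a single pair.

\begin{theorem}\label{thm:pval}
Assume \eqref{eq:model}.

{\rm(a)} For $\alpha\in(0,1)$ and $u=1-(1-\alpha)^{1/M}$,
\[
\Big|\P\big(\min_{i<j}P_{ij}\le u\big)-\alpha\Big|\le\frac{2\alpha}{\sqrt{n-1}}+\frac{(\log(1-\alpha))^2}{M},
\]
and the last term can be omitted if $\G=\Alt$.

{\rm(b)} Let $p\to\infty$ at any rate. Suppose that $\G=\Alt$, or that $\G=\Sym$ and
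\begin{equation}\label{eq:stable}
\frac1M\sum_{i<j}\E|P_{ij}-P_{ij}(\tau)|\to0.
\end{equation}
Then for every real $\psi$ with $\int_0^1\psi=0$ and $\int_0^1\psi^2=1$,
\[
\Big(\frac1{\sqrt M}\sum_{i<j}\psi(P_{ij}),\ \sum_{i<j}\varepsilon_{-\log(MP_{ij})}\Big)\cid(Z,N),
\]
where $Z$ is standard normal and $N$ is an independent Poisson process on $(-\infty,\infty]$ with intensity $\e^{-x}dx$.
\end{theorem}

\begin{remark}\label{rem:stable}
Condition \eqref{eq:stable} says that swapping two entries of one row hardly changes the $p$-value. It holds for sample covariances of iid data from a fixed law with finite positive variance. Indeed, $P_{ij}$ is then the $p$-value of $\sqrt n$ times the sample correlation. Its permutation law is asymptotically normal \cite{Hajek}, and the swap changes it by $O_\P(n^{-1/2})$.

For Spearman's rho and Kendall's tau computed from rows without ties, and for their absolute values, one even has
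\begin{equation}\label{eq:strong}
\max_{i<j}|P_{ij}-P_{ij}(\tau)|\le Cn^{-1/2}\quad\text{a.s.}
\end{equation}
The swap changes the standardized statistic by at most $Cn^{-1/2}$, and its law is within Kolmogorov distance $Cn^{-1/2}$ of the normal law. For rho this is \cite{Bolthausen}. For tau it is the Berry--Esseen theorem, because the number of inversions of a uniform permutation is a sum of independent discrete uniform variables.
\end{remark}

\subsection{Approximation of histograms in total variation}
Let $I_1,\dots,I_K$ be a measurable partition of $(0,1)$ into cells of Lebesgue measure $\pi_k>0$. Let $H\in\Z^K$ be the histogram, $H_k=\#\{i<j:P_{ij}\in I_k\}$. Put $b=0$ if $\G=\Alt$, and
\[
b=\max_{i<j}\P_*\big(P_{ij}(\sigma)\text{ and }P_{ij}(\sigma\tau)\text{ lie in different cells}\big)\qquad\text{if }\G=\Sym .
\]

\begin{theorem}\label{thm:tv}
There is an absolute constant $C$ such that, under \eqref{eq:model}, for all statistics $T_{ij}$ in \eqref{eq:P} and all partitions, almost surely
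\[
\dtv\big(\mathcal L(H\,|\,\cG),\ \mathrm{Mult}(M;\pi_1,\dots,\pi_K)\big)\le CK\log p\,\Big(\frac{\log n}{\sqrt n}+p^{-1/8}+b\Big).
\]
\end{theorem}

There is no lower bound on the $\pi_k$, and the statistics need no regularity. We do not claim that the exponents are optimal.

Let $P_{(1)}\le\dots\le P_{(M)}$ be the ordered $p$-values. In an iid uniform sample, an order statistic near $u$ fluctuates on the scale $\sqrt{u(1-u)/M}$. The next result matches all of them simultaneously below that scale.

\begin{corollary}\label{cor:order}
Assume \eqref{eq:model}, $p\to\infty$ and $\log p=o(n^{1/14})$. Let $\G=\Alt$, or let $\G=\Sym$ and assume \eqref{eq:strong}. On an extension of the probability space there is an iid uniform sample of size $M$ whose order statistics $P^*_{(k)}$ satisfy
\begin{equation}\label{eq:order}
\max_{1\le k\le M}\frac{\sqrt M\,|P_{(k)}-P^*_{(k)}|}{\sqrt{P^*_{(k)}(1-P^*_{(k)})}}=O_\P\big((\log p)^{-1/4}\big).
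\end{equation}
Moreover, the higher criticism statistic
$\mathrm{HC}=\max_k\sqrt M\,(k/M-P_{(k)})/\sqrt{P_{(k)}(1-P_{(k)})}$
satisfies, with $\ell_M=\log\log M$,
\begin{equation}\label{eq:HC}
\P\Big(\sqrt{2\ell_M}\,\mathrm{HC}-2\ell_M-\tfrac12\log(\ell_M/\pi)\le x\Big)\to\exp(-\e^{-x}),\qquad x\in\R.
\end{equation}
\end{corollary}

\subsection{Main challenges in the proofs of Theorems~\ref{thm:prod} and~\ref{thm:tv}}\label{sec:challenges}
Given $\cG$, a pair statistic is a function of $\xi_j\xi_i^{-1}$ and $U_{ij}$, where $\xi_1,\dots,\xi_p$ are independent uniform elements of $\G$. We integrate out one $\xi_j$ at a time, in the manner of Lindeberg. The difficulty in Theorem~\ref{thm:prod} is that the number of steps is unbounded. We show that the error of step $j$ is proportional to $1-|\mu_j|$, where $\mu_j=\prod_{i<j}m_{ij}$. The same step multiplies all remaining errors by $|\mu_j|$, so the total telescopes.

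For Theorem~\ref{thm:tv} the same replacement works after some independent noise has been added to the histogram. This uses a $\chi^2$ computation for shuffled samples, related in spirit to \cite{HNW}. The hard part is to remove the noise. The histogram has up to $p^{2K}$ values, so its characteristic function must be exponentially small at all high frequencies, and the bound $2/\sqrt{n-1}$ is far too weak.

G\"otze's symmetrization \cite{Gotze} reduces this to an anti-concentration problem for a product of random translates of functions on $\G$. At moderate frequencies a martingale argument solves it. At the remaining frequencies one must exclude arithmetic structure in a completely arbitrary statistic. We do so by showing that a nontrivial orbit of $\Alt$ in an abelian group contains large approximately dissociated sets (Lemma~\ref{lem:anti}). The greedy use of dissociated sets is borrowed from inverse Littlewood--Offord theory \cite{TV}.

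\subsection{An application to independence testing}\label{sec:test}
Consider the null hypothesis that the components are independent, with unknown marginals. Choose any measure of dependence, possibly a different one for each pair, and compute \eqref{eq:P} with $\G=\Alt$. Three tests can then be calibrated by explicit formulas.

First, \v Sid\'ak's rule rejects if $\min P_{ij}\le1-(1-\alpha)^{1/M}$. By Theorem~\ref{thm:pval}(a), its level lies between $\alpha(1-2/\sqrt{n-1})$ and $\alpha(1+2/\sqrt{n-1})$, for every $\alpha$ and every $p$.

Second, let $\Phi$ be the standard normal distribution function and put
\[
Q_1=1-\Phi\Big(M^{-1/2}\sum_{i<j}(-\log P_{ij}-1)\Big),\qquad Q_2=1-(1-P_{(1)})^M .
\]
By Theorem~\ref{thm:pval}(b), $(Q_1,Q_2)$ converges to a pair of independent uniform variables. Rejecting if $\min(Q_1,Q_2)\le1-\sqrt{1-\alpha}$, the combination rule used in \cite{HK}, has asymptotic level $\alpha$ whenever $n,p\to\infty$.

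Third, \eqref{eq:HC} calibrates higher criticism when $p\to\infty$ and $\log p=o(n^{1/14})$. These statements concern the level only. We do not study power.

\section{Proofs}\label{sec:proofs}

We give $\G$ the uniform probability measure, write $\E_x,\E_y$ for averages over $\G$ and $\|\cdot\|$ for $L^2$ norms, and put $\gamma=(n-1)^{-1/2}$. Let $\xi_1,\dots,\xi_p$ be iid uniform on $\G$ and independent of everything else. By \eqref{eq:model}, the conditional law of the data given $\cG$ is the law of $(\x_1\xi_1,\dots,\x_p\xi_p)$ with the $\x_i$ frozen. Moreover,
\[
t_{ij}(\x_i\xi_i,\x_j\xi_j,U_{ij})=t_{ij}(\x_i,\x_j\xi_j\xi_i^{-1},U_{ij}).
\]
For statements conditional on $\cG$ we may therefore freeze the data and replace every pair statistic $T_{ij}$ by $T_{ij}(\xi_j\xi_i^{-1})$.

\subsection{Proof of Theorem~\ref{thm:prod}}
Let $g_{ij}(\sigma)$ be the average of $F_{ij}(\sigma)$ over $U_{ij}$. Then $|g_{ij}|\le1$, and the conditional expectation in \eqref{eq:prod} is $\E[\Pi_p]$, where
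\[
\Pi_j=\prod_{i<l\le j}g_{il}(\xi_l\xi_i^{-1}),\qquad\Pi_1=1 .
\]
Fix $j\ge2$ and put
\[
\varphi_j=\E_y\prod_{i<j}g_{ij}(y\xi_i^{-1}),\qquad\mu_j=\prod_{i<j}m_{ij},\qquad s_j=\sum_{i<j}s(F_{ij}).
\]
For $i<j$ let $a_i=|m_{ij}|^2$, and let $k_i$ be the kernel of Lemma~\ref{lem:spec} for $f=g_{ij}-m_{ij}$. Integrating first over the $\xi_i$ gives
\[
\E[\varphi_j]=\mu_j,\qquad \E|\varphi_j|^2=\E_{y,y'}\prod_{i<j}\big(a_i+k_i(y,y')\big).
\]
Since $\|g_{ij}-m_{ij}\|^2\le1-a_i$, Lemma~\ref{lem:spec} shows that $k_i$ has mean zero, that $|a_i+k_i|\le1$, and that
\[
\|k_i\|\le c_i:=\gamma(1-a_i)+s(F_{ij}).
\]
Expand the product according to the first two factors in which $k_i$ is chosen. With all indices below $j$,
\[
\prod_i(a_i+k_i)=\prod_ia_i+\sum_ik_i\prod_{r\ne i}a_r+\sum_{i<l}k_ik_l\prod_{r<l,\,r\ne i}a_r\prod_{r>l}(a_r+k_r).
\]
The first term is $|\mu_j|^2$ and the second has mean zero. By the Cauchy--Schwarz inequality,
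\begin{equation}\label{eq:var}
\E|\varphi_j-\mu_j|^2\le\sum_ic_i\prod_{r<i}a_r\Big(\sum_{l>i}c_l\prod_{i<r<l}a_r\Big).
\end{equation}
For each $i\ge0$ we have
\[
\sum_{l>i}(1-a_l)\prod_{i<r<l}a_r=1-\prod_{r>i}a_r\le1-|\mu_j|^2\le2(1-|\mu_j|).
\]
Hence the bracket in \eqref{eq:var} is at most $2\gamma(1-|\mu_j|)+s_j$. The case $i=0$ gives the same bound for the remaining outer sum. Since $\E[\Pi_j]=\E[\Pi_{j-1}\varphi_j]$ and $|\Pi_{j-1}|\le1$, it follows that
\[
\big|\E[\Pi_j]-\mu_j\E[\Pi_{j-1}]\big|\le2\gamma(1-|\mu_j|)+s_j .
\]
Iterating this inequality, we obtain
\[
|\E[\Pi_p]-m|\le2\gamma\sum_{j=2}^p(1-|\mu_j|)\prod_{l>j}|\mu_l|+\sum_{j=2}^ps_j=2\gamma(1-|m|)+\sum_{i<j}s(F_{ij}).
\]
This is \eqref{eq:prod}.\qed

\subsection{Proof of Theorem~\ref{thm:ind}}
A probability under the uniform law on $\Alt$ is at most twice the corresponding probability on $\Sym$, so we may take $\G=\Alt$. By \eqref{eq:null} and truncation we may assume $|Y_{ij}|\le\delta_n$ for constants $\delta_n\to0$. Let $\mu$ be the mean measure of $N$. Fix $t$ and $f$ as in \eqref{eq:FL}, and put
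\[
q_{ij}=\E[1-\e^{-f(T_{ij})}\,|\,\cG],\qquad\Lambda_n=\sum_{i<j}q_{ij},\qquad\lambda=\int(1-\e^{-f})\,d\mu .
\]
For $\rho\in\{1/2,1\}$ the function $f_\rho=-\log(1-\rho(1-\e^{-f}))$ is nonnegative and continuous with compact support. Theorem~\ref{thm:prod} and $N_n\cid N$ give
\[
\E\prod_{i<j}(1-\rho q_{ij})=\E[\e^{-N_n(f_\rho)}]+O(\gamma)\to\e^{-\rho\lambda}.
\]
By \eqref{eq:null}, $\max q_{ij}\cip0$. Hence $\prod(1-\rho q_{ij})-\e^{-\rho\Lambda_n}\cip0$, and $\E[\e^{-\rho\Lambda_n}]\to\e^{-\rho\lambda}$. The two values of $\rho$ together give $\E(\e^{-\Lambda_n/2}-\e^{-\lambda/2})^2\to0$. Thus $\Lambda_n\cip\lambda$ and $\prod(1-q_{ij})\cip\e^{-\lambda}$.

Let $w_{ij}=\E[\e^{\ii tY_{ij}}\,|\,\cG]$. As $|\e^{\ii tY_{ij}}-w_{ij}|\le2|t|\delta_n$,
\[
\big|\E[\e^{\ii tY_{ij}-f(T_{ij})}\,|\,\cG]-w_{ij}(1-q_{ij})\big|\le2|t|\delta_nq_{ij}.
\]
The products of the two terms over all pairs therefore differ by at most $2|t|\delta_n\Lambda_n\cip0$. Two more applications of Theorem~\ref{thm:prod} yield
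\[
\E\big[\e^{\ii t\sum Y_{ij}-N_n(f)}\,\big|\,\cG\big]-\e^{-\lambda}\,\E\big[\e^{\ii t\sum Y_{ij}}\,\big|\,\cG\big]\cip0 .
\]
Multiply by the $\cG$-measurable factor $\e^{\ii tW_n}$ and take expectations. The left-hand side of \eqref{eq:FL} converges to $\e^{-\lambda}\E[\e^{\ii tZ}]$, which is the transform of an independent pair.\qed

\subsection{Proof of Theorem~\ref{thm:pval}}
For (a), take $F_{ij}=\one\{P_{ij}>u\}$ in Theorem~\ref{thm:prod}. Then $m=1-\alpha$ and $s(F_{ij})\le u^2$, and $u\le|\log(1-\alpha)|/M$.

For (b), let $f\ge0$ be continuous on $(-\infty,\infty]$ and zero to the left of $-\log c$ for some $c>0$. Take $F_{ij}=g(P_{ij})$ with
\[
g(u)=\exp\big(\ii t\psi(u)/\sqrt M-f(-\log(Mu))\big).
\]
The term with $f$ vanishes for $u>c/M$, and $M^{-1/2}\int_0^{c/M}|\psi|=o(1/M)$ by the Cauchy--Schwarz inequality. Therefore
\[
m_{ij}=\int_0^1g=1-\frac1M\Big(\frac{t^2}2+\int(1-\e^{-f(x)})\e^{-x}dx+o(1)\Big),
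\]
and $m$ converges to the transform of the independent pair $(Z,N)$. For $\G=\Alt$ we are done by Theorem~\ref{thm:prod}.

For $\G=\Sym$ we must show that $\E\sum s(F_{ij})\to0$. Taylor's formula and $\sgn(\sigma\tau)=-\sgn\sigma$ give
\[
s(F_{ij})^{1/2}\le\frac{|t|}{2\sqrt M}\,\E_*\big|\psi(P_{ij}(\sigma))-\psi(P_{ij}(\sigma\tau))\big|+\frac{t^2/2+c}{M}.
\]
The pair $(P_{ij}(\sigma),P_{ij}(\sigma\tau))$ has the same unconditional law as $(P_{ij},P_{ij}(\tau))$. So it suffices to prove
\[
\frac1M\sum_{i<j}\E\big(\psi(P_{ij})-\psi(P_{ij}(\tau))\big)^2\to0.
\]
For Lipschitz $\psi$ this follows from \eqref{eq:stable}. The general case follows by approximation in $L^2(0,1)$, because both arguments of $\psi$ are uniform.\qed

\subsection{Proof of Theorem~\ref{thm:tv}}
All constants in this proof are absolute. We freeze the data. Let $h_{ij}(\sigma)\in\{1,\dots,K\}$ be the index of the cell containing $P_{ij}(\sigma)$; it also depends on $U_{ij}$. Then $H$ is the histogram of the $h_{ij}(\xi_j\xi_i^{-1})$. Let $H^*$ have the law $\mathrm{Mult}(M;\pi)$, where $\pi=(\pi_k)$.

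Fix a pair and put $\beta_k=\E_*[(\one\{h_{ij}(\sigma)=k\}-\pi_k)\sgn\sigma]$. These numbers vanish for $\Alt$. For $\Sym$ we have $|\beta_k|\le\pi_k$, and the substitution $\sigma\mapsto\sigma\tau$ gives $\sum_k|\beta_k|\le b$. In both cases,
\begin{equation}\label{eq:parity}
\sum_k\beta_k^2/\pi_k\le b .
\end{equation}

\subsubsection*{Step 1: comparison after adding noise}
Let $V=V_1-V_2$, where $V_1,V_2$ have the law $\mathrm{Mult}(2Kp;\pi)$ and are independent of each other and of everything else. We claim that
\begin{equation}\label{eq:noisy}
\dtv(H+V,H^*+V)\le K(\gamma+b)(1+\log p).
\end{equation}
Let $H^{(j)}$ be the histogram in which the pairs $i<l\le j$ keep their values, while all other pairs get independent values with law $\pi$. Then $H^{(p)}=H$, and $H^{(1)}$ has the law of $H^*$.

To compare $H^{(j)}+V$ with $H^{(j-1)}+V$, condition on $\xi_1,\dots,\xi_{j-1}$, on the $U_{il}$ with $l<j$, and on $V_2$. In both vectors, what remains random is a histogram of $a=j-1$ values belonging to the pairs $(i,j)$, together with
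\[
d=2Kp+\sum_{l=j+1}^p(l-1)\ \ge\ \max\{2Ka,\ a(p-j+1)\}
\]
further iid values with law $\pi$. For $H^{(j-1)}$ the first $a$ values are iid as well. For $H^{(j)}$ their density with respect to $\pi^{\otimes a}$ is
\[
\E_y\prod_{i\le a}\big(1+f_{i,z_i}(y\xi_i^{-1})\big)=\sum_{J\subseteq\{1,\dots,a\}}D_J(z),\qquad D_J(z)=\E_y\prod_{i\in J}f_{i,z_i}(y\xi_i^{-1}).
\]
Here $f_{i,k}(\sigma)=\P(h_{ij}(\sigma)=k)/\pi_k-1$, with the probability taken over $U_{ij}$. Each $f_{i,k}$ has mean zero and $\|f_{i,k}\|^2\le1/\pi_k$. Also $\sum_k\pi_kf_{i,k}=0$.

Shuffling the $a+d$ values does not change their histogram. After shuffling, the density is $\sum_J\bar D_J$, where the bar denotes the average over all permutations of the $a+d$ coordinates. The function $D_J$ is centered in each $z_i$, $i\in J$. Its permuted copies are thus orthogonal in $L^2(\pi^{\otimes(a+d)})$ unless they involve the same set of coordinates, and
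\[
\|\bar D_J\|^2\le\binom{a+d}{|J|}^{-1}\|D_J\|^2 .
\]
Furthermore $\E\langle\bar D_J,\bar D_{J'}\rangle=0$ for $J\ne J'$, as one sees by integrating over a $\xi_i$ with $i$ in exactly one of the two sets. Finally,
\[
\E\|D_J\|^2=\E_{y,y'}\prod_{i\in J}\kappa_i(y,y'),\qquad\kappa_i=\sum_k\pi_kk_{f_{i,k}} .
\]
By Lemma~\ref{lem:spec} and \eqref{eq:parity}, $\kappa_i$ has mean zero, $|\kappa_i|\le K$ and $\|\kappa_i\|\le K(\gamma+b)$. So $\E\|D_J\|^2$ is zero for $|J|=1$, and at most $K^{|J|}(\gamma+b)^2$ for $|J|\ge2$. Using $\binom ar/\binom{a+d}r\le(a/d)^r$ and $Ka/d\le1/2$, we find
\[
\E\Big\|\sum_J\bar D_J-1\Big\|^2\le(\gamma+b)^2\sum_{r\ge2}\Big(\frac{Ka}d\Big)^r\le\frac{2K^2(\gamma+b)^2}{(p-j+1)^2}.
\]
Total variation is at most half the $L^2$ distance of the densities. Hence the $j$th replacement costs at most $K(\gamma+b)/(p-j+1)$. Summing over $j$ proves \eqref{eq:noisy}.

\subsubsection*{Step 2: the characteristic function at high frequencies}
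For $\theta\in\R^K$ let
\[
v=v(\theta)=1-\Big|\sum_k\pi_k\e^{\ii\theta_k}\Big|^2 .
\]

\begin{proposition}\label{prop:cf}
There are absolute constants $C$ and $c_0\in(0,1/64]$ with the following property. If
\begin{equation}\label{eq:L}
L\ge\log p\qquad\text{and}\qquad L\Big(\frac{\log n}{\sqrt n}+p^{-1/8}+b\Big)\le c_0,
\end{equation}
then $|\E[\e^{\ii\langle\theta,H\rangle}]|\le C\e^{-L}$ whenever $v(\theta)\ge v_0:=L/(c_0p^2)$.
\end{proposition}

\begin{proof}
We choose a large constant $C_1$ first and then $c_0$ small. For small $c_0$, condition \eqref{eq:L} forces $p$, $L$ and $n$ to be large. Adding a constant to all $\theta_k$, we may assume that $m:=\sum_k\pi_k\e^{\ii\theta_k}\ge0$, so $v=1-m^2$. Let $g_{ij}(\sigma)$ be the average of $\exp(\ii\theta_{h_{ij}(\sigma)})$ over $U_{ij}$. It has mean $m$. By \eqref{eq:parity} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:g}
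|g_{ij}|\le1,\qquad\|g_{ij}-m\|^2\le v,\qquad s(g_{ij}-m)\le bv .
\end{equation}

Let $1\le a\le p/2$. In $\E\prod g_{ij}(\xi_j\xi_i^{-1})$ integrate first over $\xi_1,\dots,\xi_a$. Apply the Cauchy--Schwarz inequality in the other variables, bounding the factors with $a<i<j$ by one. Expand the square using independent copies $\xi_1',\dots,\xi_a'$, integrate over the $\xi_j$ with $j>a$, and bound the factors with $i<j\le a$ by one. The result is
\[
|\E[\e^{\ii\langle\theta,H\rangle}]|^2\le\E\prod_{j>a}|\phi_j|,\qquad
\phi_j=\E_y\prod_{i\le a}g_{ij}(y\xi_i^{-1})\,\overline{g_{ij}(y\xi_i'^{-1})}.
\]
It suffices to choose $a$ such that, for every $j>a$,
\begin{equation}\label{eq:goal}
\P(|\phi_j|>1-4L/p)\le4\e^{-3L}.
\end{equation}
Indeed, the expectation above is then at most $(1-4L/p)^{p/2}+4p\e^{-3L}\le5\e^{-2L}$. Fix $j$.

\smallskip
\emph{Case 1: $v_0\le v\le(C_1L)^{-2}$.} Take $a=\lfloor\min\{1/(4v),\,p/2\}\rfloor$. Then
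\[
16L/p\le av\le1/4,\qquad\sqrt a\ge C_1L/3,\qquad m^{2a}=(1-v)^a\ge3/4 .
\]
List the $2a$ factors of $\phi_j$ as $f_r(y\zeta_r^{-1})$, where the $\zeta_r$ are iid uniform and each $f_r$ has mean $m$ and satisfies \eqref{eq:g}. Put
\[
w_r(y)=\prod_{q\le r}f_q(y\zeta_q^{-1}),\qquad R_r=m^{-r}\,\E_y[w_r(y)].
\]
With the operator of Lemma~\ref{lem:spec},
\[
R_r-R_{r-1}=m^{-r}(A_{f_r-m}w_{r-1})(\zeta_r),
\]
so $(R_r)$ is a martingale with $R_0=1$. Stop it when $|R_r-1|$ first exceeds $av/4$. Before that time,
\[
\|w_r-\E_yw_r\|^2\le1-m^{2r}|R_r|^2\le1-(1-2av)(1-av/2)\le3av .
\]
The operator $A_{f_r-m}$ annihilates constants. By the Cauchy--Schwarz inequality, the increments of the stopped martingale have modulus at most $3v\sqrt a$. By Lemma~\ref{lem:spec}, their conditional second moments sum to at most $12(\gamma^2+b)a^2v^2$.

Freedman's inequality \cite{Freedman} states that a real martingale with increments bounded by $B$ and predictable variation at most $\Sigma^2$ deviates from its starting point by $x$ or more with probability at most $2\exp(-x^2/(2\Sigma^2+2Bx))$. Applied to the real and imaginary parts, it bounds the probability of stopping by
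\[
4\exp\big(-c\min\{(\gamma^2+b)^{-1},\sqrt a\}\big)\le4\e^{-3L},
\]
if $C_1$ is large and $c_0$ is small. If there is no stopping, then
\[
|\phi_j|\le(1-v)^a(1+av/4)\le1-av/4\le1-4L/p .
\]
This proves \eqref{eq:goal}.

\smallskip
\emph{Case 2: $v>(C_1L)^{-2}$.} Take $a=\lfloor p/2\rfloor$. If $\E_y|g_{ij}(y)|\le1-v/100$ for some $i\le a$, then surely $|\phi_j|\le1-v/100\le1-4L/p$. Otherwise write $g_{ij}=|g_{ij}|\,\omega_i$ with $|\omega_i|=1$, so that $\|g_{ij}-\omega_i\|^2\le v/100$ for all $i\le a$. By \eqref{eq:g}, the squared distance of $g_{ij}$ from the span of $1$ and $\sgn$ is at least
\[
(1-v/50)-m^2-bv\ge0.9\,v .
\]
Hence the component $\omega_i^\circ$ of $\omega_i$ orthogonal to this span satisfies $u_i:=\|\omega_i^\circ\|^2\ge v/2$.

The functions of modulus one on $\G$ form an abelian group under multiplication. It carries the seminorm
\[
[\omega]=\min_{|c|=1}\|\omega-c\|=(2-2|\E_y\omega(y)|)^{1/2},
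\]
and $\G$ acts on it by the isometric automorphisms $(x\omega)(y)=\omega(yx)$. For $x\in\Alt$,
\[
\langle x\omega_i,\omega_i\rangle=1-u_i+\langle x\omega_i^\circ,\omega_i^\circ\rangle .
\]
By Lemma~\ref{lem:spec}, the mean square of the last term over $\Alt$ is at most $2\gamma^2u_i^2\le u_i^2/4$. So there is an $x\in\Alt$ with $[x\omega_i/\omega_i]^2\ge u_i\ge v/2$.

Let $\Omega=\prod_{i\le a}(\xi_i^{-1}\omega_i)/(\xi_i'^{-1}\omega_i)$, the phase of the integrand of $\phi_j$. For $|z|=1$ and $0\le\rho\le1$ one has $1-\operatorname{Re}z\le2(1-\operatorname{Re}\rho z)$. Therefore $|\phi_j|>1-4L/p$ implies $[\Omega]^2\le16L/p$.

Condition on the $\xi_i'$ and apply Lemma~\ref{lem:anti} with
\[
\Delta^2=v/2,\qquad\ell=\lceil5L\rceil,\qquad r=\lceil C_2L\log L\rceil,
\]
where the absolute constant $C_2$ is so large that $(4r+1)^\ell\le2^{r/3}$. By \eqref{eq:L} we have $r\le\sqrt n/5$ and $a\ge6\ell$. Since $p\ge(L/c_0)^8$, we also have
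\[
\Big(\frac{\Delta}{1600r^2}\Big)^2\ge\frac{c}{C_1^2L^6(\log L)^4}\ge\frac{16L}p .
\]
The lemma gives $\P([\Omega]^2\le16L/p)\le2^{-\ell}+\e^{-a/18}\le2\e^{-3L}$, and \eqref{eq:goal} follows.
\end{proof}

\subsubsection*{Step 3: removing the noise}
Put $L=3K\log p$. We may assume \eqref{eq:L}, because otherwise the theorem is trivial with $C=3/c_0$. Let $Q$ be the law of $H$ or of $H^*$, and $\hat Q$ its characteristic function. In both cases $|\hat Q(\theta)|\le C\e^{-L}$ if $v(\theta)\ge v_0$. For $H$ this is Proposition~\ref{prop:cf}. For $H^*$ it follows from $|\hat Q|=(1-v)^{M/2}\le\e^{-vp^2/8}$.

For $z\in\Z^K$ with $\sum_kz_k=0$ put $\eta_z=(2v_0\sum_kz_k^2/\pi_k)^{1/2}$. We claim that
\begin{equation}\label{eq:shift}
\|Q*\varepsilon_z-Q\|_{\ell^1}\le C\eta_z+Cp^{-K}.
\end{equation}
We may assume $0<\eta_z\le1$. Suppose $v(\theta)<v_0$, and normalize $\theta$ so that $m\ge0$, which does not change $\langle\theta,z\rangle$. Then $\sum_k\pi_k|\e^{\ii\theta_k}-1|^2=2-2m\le2v_0$, and hence
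\[
|\e^{\ii\langle\theta,z\rangle}-1|\le\sum_k|z_k|\,|\e^{\ii\theta_k}-1|\le\eta_z .
\]
Take the coefficients $\alpha_l$ of Lemma~\ref{lem:trig} for $\eta=\eta_z$, and consider the complex measure
\[
Q*\Big(\varepsilon_z-\varepsilon_0-\sum_{l\in\Z}\alpha_l\varepsilon_{lz}\Big).
\]
Its Fourier transform vanishes where $v(\theta)<v_0$ and is bounded by $C\e^{-L}$ elsewhere. So each of its atoms has modulus at most $C\e^{-L}$. Sum over the support of $Q*\varepsilon_z-Q$, which has at most $2(M+1)^K\le2p^{2K}$ points. Together with $\sum|\alpha_l|\le C\eta_z$ this gives \eqref{eq:shift}.

Now average \eqref{eq:shift} over $z=V$. The mean of $\sum_kz_k^2/\pi_k$ is at most $4K^2p$. Consequently $\dtv(H,H+V)$ and $\dtv(H^*,H^*+V)$ are both at most
\[
C(K^3p^{-1}\log p)^{1/2}+Cp^{-K}\le CKp^{-1/8}\log p,
\]
where we used $K\le p^{1/8}$ from \eqref{eq:L}. Combining this with \eqref{eq:noisy} proves the theorem.\qed

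\subsection{Proof of Corollary~\ref{cor:order}}
Let $\delta=(\log p)^{-2}$ and $u_l=\frac12(1+\delta)^{-l}$ for $0\le l\le l_0$, where $l_0$ is the first index with $u_{l_0}\le1/(M\log p)$. The points $u_l$ and $1-u_l$ cut $(0,1)$ into $K\le C(\log p)^3$ intervals. Under \eqref{eq:strong}, a swap changes the cell only if the $p$-value is within $Cn^{-1/2}$ of an endpoint, so $b\le CKn^{-1/2}$. In either case the bound of Theorem~\ref{thm:tv} tends to zero. We can therefore construct an iid uniform sample whose histogram equals $H$ with probability tending to one. The two outermost cells are empty with probability at least $1-2/\log p$. It remains to control positions inside the other cells.

For an interval $J$ let $\nu(J)=\sum_{i<j}(\one\{P_{ij}\in J\}-|J|)$. Then
\begin{equation}\label{eq:four}
\E[\nu(J)^4]\le C\big(M|J|+(M|J|)^2\big).
\end{equation}
To see this, use the representation by the $\xi_i$ and expand over quadruples of pairs. A term vanishes if some index occurs only once. This leaves $M$ terms with four equal pairs, each at most $|J|$, and $O(p^4)$ terms that contain two different pairs. The $p$-values of two different pairs are independent, because one pair has an index that the other lacks. So each of the latter terms is at most $4|J|^2$ in modulus.

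For a cell $I=(u,u']$ with $\lambda=M|I|\ge1$ put $O_I=\sup_{t\in I}|\nu((u,t])|$. Halve $I$ repeatedly, down to level $d=\lceil\log_2\lambda\rceil$. Let $B_l$ be the maximum of $|\nu(J)|$ over the $2^l$ intervals of level $l$. By \eqref{eq:four}, $\E[B_l^4]\le C\lambda^22^{-l}$ for $l\le d$. The interval $(u,t]$ is a union of at most one interval from each level and a subinterval $J'$ of an interval of level $d$. Since $|\nu(J')|\le B_d+1$, we get $O_I\le1+2\sum_{l\le d}B_l$, and hence
\[
\E[O_I^4]\le C\lambda^2 .
\]
The same bound holds for the analogous quantity $O_I^*$ of the iid sample.

Suppose that the histograms agree and that the outermost cells are empty. There are almost surely no ties. Then $P_{(k)}$ and $P^*_{(k)}$ lie in the same cell $I$ and have the same rank within it. Thus $M|P_{(k)}-P^*_{(k)}|$ is at most $O_I+O_I^*$ if $\lambda\ge1$, and at most $\lambda$ in any case. On $I$ we have $t(1-t)\ge|I|/(2\delta)$. The left-hand side of \eqref{eq:order} is therefore at most
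\[
\sqrt{2\delta}\,\Big(1+\max_{I:\,M|I|\ge1}\frac{O_I+O_I^*}{\sqrt{M|I|}}\Big).
\]
The fourth moment of this variable is at most $CK\delta^2\le C/\log p$, which proves \eqref{eq:order}.

For the statistic $\mathrm{HC}^*$ of the iid sample, \eqref{eq:HC} is the theorem of Jaeschke \cite{Jaeschke} and Eicker \cite{Eicker}. Within a cell, $t(1-t)$ varies by a factor $1+O(\delta)$. Since $\mathrm{HC}^*\ge0$, relation \eqref{eq:order} gives
\[
|\mathrm{HC}-\mathrm{HC}^*|\le C\delta\,\mathrm{HC}^*+O_\P((\log p)^{-1/4})=o_\P(\ell_M^{-1/2}).
\]
Hence \eqref{eq:HC} also holds for $\mathrm{HC}$.\qed

\section{Auxiliary results}\label{sec:aux}

We use one fact from representation theory \cite[Chapter~2]{JK}. For $n\ge6$, every irreducible complex representation of $\Alt$ or $\Sym$, other than the trivial one and the sign, has dimension at least $n-1$.

\begin{lemma}\label{lem:spec}
Let $f:\G\to\mathbb C$ have mean zero. Put $s(f)=|\E_y[f(y)\sgn y]|^2$ and
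\[
(A_fw)(x)=\E_y[f(yx^{-1})w(y)],\qquad k_f(y,y')=\E_x\big[f(yx^{-1})\overline{f(y'x^{-1})}\big].
\]
Then $k_f$ has mean zero, $|k_f|\le\|f\|^2$, and
\[
\|A_f\|_{\mathrm{op}}^2\le s(f)+\gamma^2\|f\|^2,\qquad\|k_f\|\le s(f)+\gamma\|f\|^2 .
\]
Moreover, $\E_x|\E_y[f(yx)\overline{f(y)}]|^2=\|k_f\|^2$.
\end{lemma}

\begin{proof}
The first two assertions are immediate. The operator $A_f^*A_f$ is positive semidefinite, has kernel $\overline{k_f}$ and trace $\|f\|^2$, and commutes with right translations. It annihilates constants, and $\sgn$ is an eigenfunction with eigenvalue $s(f)$. On the orthogonal complement of $1$ and $\sgn$, each eigenspace is a representation with no trivial or sign constituent, so it has dimension at least $n-1$. The corresponding eigenvalues are thus at most $\gamma^2\|f\|^2$. This gives the bound for the operator norm. It also shows that the sum of the squared eigenvalues, which is $\|k_f\|^2$, is at most $s(f)^2+\gamma^2\|f\|^4$. The last assertion says that $A_fA_f^*$ and $A_f^*A_f$ have the same Hilbert--Schmidt norm.
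\end{proof}

\begin{lemma}\label{lem:code}
There is a set $\mathcal C\subset\Alt$ with $|\mathcal C|\ge\frac12\e^{(n-1)/16}$ such that, for any distinct $x,x'\in\mathcal C$, every element of $\Alt$ is a product of at most $32$ conjugates of $x'^{-1}x$ in $\Alt$.
\end{lemma}

\begin{proof}
Fix $d=\lfloor n/2\rfloor$ disjoint transpositions, and identify their products with binary words of length $d$. There are $2^{d-1}$ words of even weight. By Hoeffding's inequality, a Hamming ball of radius $d/4$ has at most $2^d\e^{-d/8}$ points. A greedy choice gives a set $\mathcal C$ of at least $\frac12\e^{d/8}$ even words with mutual distances above $d/4$.

For distinct $x,x'\in\mathcal C$, the element $z=x'^{-1}x$ is a product of $w$ disjoint transpositions, where $w>d/4$ is even. As $z$ commutes with a transposition, all products of $w$ disjoint transpositions are conjugate to $z$ in $\Alt$. An even involution with at most $w$ transpositions is a product of two of these. To see this, group its transpositions in twos, use $(1\,2)(3\,4)=(1\,3)(2\,4)\cdot(1\,4)(2\,3)$, and pad both factors with the same further transpositions. Hence every even involution is a product of at most $8$ conjugates of $z$.

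Every permutation is a product of two involutions, where we allow the identity. Suppose that both are odd, and split off a transposition from each to get $\iota_1t_1t_2\iota_2$ with even involutions $\iota_1,\iota_2$. Then write $t_1t_2=(t_1t)(tt_2)$ with a transposition $t$ disjoint from $t_1$ and $t_2$. So every element of $\Alt$ is a product of at most four even involutions.
\end{proof}

A seminorm on an additive abelian group is a function $[\,\cdot\,]\ge0$ with $[0]=0$, $[-f]=[f]$ and $[f+g]\le[f]+[g]$.

\begin{lemma}\label{lem:anti}
Let $n\ge50$, and let $\G$ act on an abelian group by automorphisms that preserve a seminorm. Let $f_1,\dots,f_a$ satisfy $\max_{x\in\Alt}[xf_i-f_i]\ge\Delta>0$. Let $r,\ell$ be positive integers with $r\le\sqrt n/5$, $(4r+1)^\ell\le2^{r/3}$ and $a\ge6\ell$. If $x_1,\dots,x_a$ are iid uniform on $\G$, then for every element $g$ of the abelian group,
\[
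\P\Big(\Big[\sum_{i\le a}x_if_i-g\Big]\le\frac{\Delta}{1600r^2}\Big)\le2^{-\ell}+\e^{-a/18}.
\]
\end{lemma}

\begin{proof}
For a family $D=(D_1,\dots,D_q)$ let $\Sigma(D)$ be the set of sums $\sum c_sD_s$ with $c\in\{0,\pm1\}^q$. Call $D$ \emph{$\eta$-dissociated} if each such sum with $c\ne0$ has seminorm greater than $\eta$. An element can be appended to an $\eta$-dissociated family if and only if its distance from $\Sigma(D)$ exceeds $\eta$. Put $\eta_1=\Delta/(200r)$ and $\eta_2=\eta_1/(4r)$, and let $f$ be any of the $f_i$.

\smallskip
(i) \emph{There are $y_1,\dots,y_r\in\Alt$ such that $(y_sf-f)_{s\le r}$ is $\eta_1$-dissociated.}

If not, take a maximal family $D=(y_sf-f)_{s\le q}$ of this kind, with $q<r$. For every $y\in\Alt$, the element $yf-f$ is within $\eta_1$ of a point of $\Sigma(D)$. Choose one such point and call it the label of $y$. Let $y_0$ be the identity. To each $x$ in the set $\mathcal C$ of Lemma~\ref{lem:code}, attach the labels of $xy_0,\dots,xy_q$. There are at most $3^{q(q+1)}\le3^{n/25}<|\mathcal C|$ possible lists, so two distinct elements $x,x'$ have the same list. Then $z=x'^{-1}x$ satisfies
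\[
[zy_sf-y_sf]\le2\eta_1,\qquad0\le s\le q .
\]
For any $y\in\Alt$ write $yf=f+\sum c_s(y_sf-f)+e$ with $[e]\le\eta_1$. It follows that
\[
[y^{-1}zyf-f]=[zyf-yf]\le(4q+4)\eta_1\le4r\eta_1 .
\]
The displacement $x\mapsto[xf-f]$ is subadditive under products. By Lemma~\ref{lem:code} it is at most $128r\eta_1<\Delta$ on all of $\Alt$. This contradicts the hypothesis.

\smallskip
(ii) \emph{Let $D$ be any family with $q<\ell$ members. For independent uniform $x,x'\in\G$, the distance of $xf-x'f$ from $\Sigma(D)$ exceeds $\eta_2$ with probability at least $1/3$.}

Otherwise there is an $x'$ for which the set $\mathcal X$ of all $x$ with distance at most $\eta_2$ has density above $2/3$. Take $y_1,\dots,y_r$ from (i). For each $s$, both $x$ and $xy_s$ lie in $\mathcal X$ with probability above $1/3$. So there are $x\in\mathcal X$ and a set $J$ with $|J|>r/3$ such that $xy_s\in\mathcal X$ for all $s\in J$.

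The elements $x(y_sf-f)$, $s\in J$, are $\eta_1$-dissociated, and each is within $2\eta_2$ of $\Sigma(D)-\Sigma(D)$. Their $2^{|J|}$ subset sums are more than $\eta_1$ apart. Each is within $2r\eta_2=\eta_1/2$ of an integer combination of $D_1,\dots,D_q$ with coefficients in $[-2r,2r]$. Hence $2^{r/3}<(4r+1)^q$, contrary to the choice of $\ell$.

\smallskip
(iii) Generate each $x_i$ by drawing two independent uniform elements $x_i^0,x_i^1$ and selecting one of them with a fair coin. Without looking at the coins, go through $i=1,\dots,a$. Keep $x_i^1f_i-x_i^0f_i$ whenever the family kept remains $\eta_2$-dissociated, until $\ell$ elements have been kept. By (ii), this fails with probability at most
\[
\P(\mathrm{Bin}(a,1/3)<\ell)\le\e^{-a/18}.
\]
If it succeeds, condition on everything except the $\ell$ coins of the kept indices. The $2^\ell$ equally likely values of $\sum x_if_i$ are more than $\eta_2$ apart. At most one of them is within $\eta_2/2=\Delta/(1600r^2)$ of $g$.
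\end{proof}

The last lemma is a standard device behind Bernstein's inequality for band-limited functions.

\begin{lemma}\label{lem:trig}
For $0<\eta\le1$ there are complex numbers $(\alpha_l)_{l\in\Z}$ with $\sum_l|\alpha_l|\le C\eta$ such that $\sum_l\alpha_l\e^{\ii lt}=\e^{\ii t}-1$ whenever $|\e^{\ii t}-1|\le\eta$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $\alpha_l$ be the Fourier coefficients of $F(t)=(\e^{\ii t}-1)\chi(2t/(\pi\eta))$ on $[-\pi,\pi]$. On this interval $|\e^{\ii t}-1|\le\eta$ implies $|t|\le\pi\eta/2$, which gives the identity. Since $\int|F|\le C\eta^2$ and $\int|F''|\le C$, we have $|\alpha_l|\le C\min\{\eta^2,l^{-2}\}$. Summing over $l$ gives the bound.
\end{proof}

\end{document}
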